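\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\begin{document}

\title{The self-concordant perceptron can need exponentially many steps, even with long steps and restarts.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

The self-concordant perceptron solves $Ax>\mathbf{0}$, with $A\in\mathbb{R}^{M\times N}$, by following a path that can be restarted from any point. Its worst cases were left open. For every even $N\geq4$ and infinitely many $M$, this paper gives an instance on which the stopping test cannot succeed within $\frac15(M/N)^{N/2-1}$ steps. The bound allows straight steps of any length that stay within a prescribed factor of the current path, arbitrary moves that increase the dynamic range of the iterate by at most that factor, and restarts from any normalized point of the range already reached. On every instance, following the path of the perceptron and following the classical central path take the same number of straight steps, up to a factor $M+1$ and a polynomial change of neighborhood width. In fixed odd dimension and for wide neighborhoods, the worst case of this number is $\Theta(M^{(N+1)/2})$ for the perceptron and $\Theta(M^{(N-1)/2})$ for the classical path.

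\section{Introduction}

Strict linear feasibility asks for $x$ with $Ax>\mathbf{0}$, given a matrix $A\in\mathbb{R}^{M\times N}$ whose margin $\rho=\max_{\|x\|_2\leq1}\min_mA_mx$ is positive. In binary classification, the rows are the samples multiplied by their labels, and $M$ is often much larger than $N$.

The classical interior point approach relaxes all rows by a common amount $t$. It follows the minimizers of
\[
G_C(x,t)=Ct-\sum_m\log(A_mx+t)-\sum_n\log(1-x_n^2)
\]
for increasing $C$, until $t<0$. The self-concordant perceptron of Chan-Hon-Tong \cite{chan} works instead with weights $v>\mathbf{0}$ on the rows and with
\[
F(v)=\frac{v^TAA^Tv}{2}-\sum_m\log(v_m),
\]
the function of the diagonal scaling problem of Khachiyan and Kalantari \cite{kk} (see also \cite{vladu}). Up to a change of scale, it follows the minimizers of $F(v)+\delta\mathbf{1}^Tv$ for decreasing $\delta$, and it stops as soon as $AA^Tv>\mathbf{0}$. The bound given in \cite{chan} is $O(\sqrt M\log\frac{\sqrt M\mu}{\rho})$ Newton steps, with $\mu=\sum_{i,j}|A_iA_j^T|$. The appendix of \cite{chan} adds restarts: any $w>\mathbf{0}$ with $w^TAA^Tw=M$ starts a new path, made of the minimizers of $F(v)+\frac\delta2\|v-w\|_2^2$. It proposes to alternate such paths with Newton descent on $F$.

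Hard instances are known for the classical approach. A central path can visit all the vertices of a Klee--Minty cube \cite{dnt}. Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj} give a program with $3r+1$ inequalities in dimension $2r$ that needs $\Omega(2^r)$ straight steps even in a wide neighborhood. This was extended to other barriers in \cite{zly,agv}, with $2^n-1$ steps on an $n$-dimensional cube in \cite{agv}. The least number of straight steps is now studied under the name of straight line complexity \cite{adlnv,dknov}, and it is exponential already for Markov decision processes \cite{mdp}.

\section{Motivation}

Each of these lower bounds concerns a method that stays near one central path. The self-concordant perceptron has three ways to escape them: it follows another path, it may change path at any time, and its stopping test may succeed long before the path ends. Accordingly, \cite{chan} lists its worst cases as unknown and suggests that it might avoid the instances that are hard for classical path following.

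This paper shows that these three features together do not give a number of steps polynomial in $M$ and $N$. Table 1 summarizes the results, which are stated precisely in section \ref{claims}.

\begin{table}[ht]
\centering
\begin{footnotesize}
\begin{tabular}{c||c|c}
 & classical path & self-concordant perceptron\\\hline\hline
steps along the path, any instance & $S$ & from $\frac{S}{M+1}$ to $(M+1)S$\\\hline
worst case, fixed odd $N$ & $\Theta(M^{(N-1)/2})$ & $\Theta(M^{(N+1)/2})$\\\hline
worst case, fixed even $N$ & $\Theta(M^{N/2})$ & $\Omega(M^{N/2})$ and $O(M^{N/2+1})$\\\hline\hline
with restarts and stopping test & & $>\frac15(M/N)^{N/2-1}$
\end{tabular}
\end{footnotesize}
\caption{Numbers of straight steps in wide neighborhoods. The first line holds up to a polynomial change of width. The last line holds on the instances of theorem 1.}
\end{table}

The lower bounds go beyond the earlier ones in two directions:
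\begin{itemize}
\item The method is not tied to one path. At every step it may choose a new anchor and a new norm, with full knowledge of the solution. The norm may be distorted by a factor $\rho^{-1+o(1)}$, whereas a distortion $2M/\rho$ makes the path straight.
\item The bounds grow like $(M/N)^{\Omega(N)}$ rather than $2^{\Omega(N)}$. This determines the order of the worst case of the classical path in every fixed dimension, which appears to be new.
\end{itemize}

\textit{Several tools come from earlier work. The maximal slacks and flat intervals used below adapt the max central path and the polarized segments of \cite{adlnv}, and theorem 2 follows their primal-dual reasoning. The staircase extends the two-signal recursion of \cite{abgj} from base $2$ to base $p$. The order $M^{\lfloor N/2\rfloor}$ is known for shadows of polytopes \cite{az}, but a shadow with many vertices may still be approximated by few segments.}

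\section{Worst cases of the self-concordant perceptron}

Quotients and inequalities of vectors are taken entry by entry, and $|v|$ is the $\ell_1$ norm. Two positive vectors $u,v$ are \emph{$\theta$-close} if $u/\theta\leq v\leq\theta u$. Throughout, $\theta\geq4(M+N)$. A lower bound for one width also holds for all smaller widths.

\subsection{Well-known theorems}

\subsubsection{Analytic center}\label{center}
If $s_1,\dots,s_n$ are affine and $x$ minimizes $-\sum_i\log s_i$, then $\sum_is_i(y)/s_i(x)=n$ for all $y$. This is the null gradient condition.

\subsubsection{Upper bound theorem}\label{ubt}
A polytope of dimension at most $N$ with at most $n$ facets has $O(n^{\lfloor N/2\rfloor})$ vertices, with a constant depending only on $N$ \cite{mcmullen}.

\subsubsection{The minimizer of $F$}\label{vstar}
For $v\geq\mathbf{0}$, Cauchy's inequality gives $\|A^Tv\|_2\geq\rho|v|$, so $F$ has a minimizer $v^*$ \cite{chan}. It satisfies $AA^Tv^*=1/v^*$ and $\|A^Tv^*\|_2^2=M$. Hence $\frac1{\sqrt M\rho}\leq|v^*|\leq\frac{\sqrt M}\rho$.

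\subsection{Definitions and claims}\label{claims}

\subsubsection{Paths}
An \emph{anchor} is a vector $w$, either zero or positive, with $\|A^Tw\|_2^2\leq M$. A norm $\nu$ on $\mathbb{R}^M$ is \emph{$\kappa$-round} if $|u|/\kappa\leq\nu(u)\leq|u|$ for all $u$. The \emph{path} $\Gamma(w,\nu)$ is the set of points $v>\mathbf{0}$ that minimize $F$ on a ball $\{u:\nu(u-w)\leq r\}$ for some $r\geq0$.

This set contains the minimizer of $F$ plus any increasing function of $\nu(v-w)$. So the restarted paths of \cite{chan} lie in $\Gamma(w,\|\cdot\|_2)$. The main algorithm of \cite{chan} minimizes $\delta\mathbf{1}^Tv+v^TAA^Tv/\mu-\sum_m\log(v_m)$. After division of $v$ by $\sqrt{\mu/2}$, its path lies in $\Gamma(\mathbf{0},|\cdot|)$, called the \emph{main path} below.

\subsubsection{Runs}
The dynamic range of $v>\mathbf{0}$ is measured by its \emph{height}
\[
H(v)=\frac{|v|}{\min(1,v_1,\dots,v_M)}.
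\]
A \emph{$(\theta,\kappa)$-run} is a sequence of positive vectors that starts at any point of height at most $\kappa$. Let $H^*$ be the maximum of $\kappa$ and of all heights seen so far. Each step $v\to v'$ is of one of three kinds:
\begin{enumerate}
\item a \emph{jump} to any $v'$ with $H(v')\leq\theta H^*$;
\item the \emph{normalization} $v'=\sqrt M\,v/\|A^Tv\|_2$;
\item a \emph{path step}: every point of the segment $[v,v']$ is $\theta$-close to some point of $\Gamma(w,\nu)$. Here $\nu$ is a $\kappa$-round norm and $w$ is an anchor with $w=\mathbf{0}$ or $H(w)\leq H^*$. Both may change at every step.
\end{enumerate}

Runs include the operations of \cite{chan}. For $\kappa\geq M$ and $\mu\geq2$, both norms above are $\kappa$-round, and the starting point $\sqrt{2/\mu}\,\mathbf{1}$ has height $M$. Rounding up to a grid of mesh at most $1$ adds at most $M$ to the height, so it is a jump.

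A damped Newton step with decrement $\lambda$, on any of the functions of \cite{chan}, multiplies $v_m$ by $1+\frac{r_m}{1+\lambda}$ with $|r_m|\leq\lambda$. The height is then multiplied by at most $2(1+\|r\|_\infty)$, so the step is a jump when $2(1+\lambda)\leq\theta$. On $F$ itself it is always a jump. Indeed $r=(I+Z)^{-1}(I-Z)\mathbf{1}$ with $Z=\mathrm{diag}(v)AA^T\mathrm{diag}(v)$, so $\|r\|_2\leq\sqrt M$.

\paragraph{Theorem 1.}
\textit{Let $k\geq1$ and $p\geq2$ be integers, and set $T=p^k$, $N=2k+2$ and $M=k(p+1)+3$. For all integers $\theta\geq4(M+N)$ and $\kappa\geq M$, there is $A\in\mathbb{Q}^{M\times N}$ whose rows have Euclidean norms in $[1,2]$, with
\[
\kappa\,\theta^{9T}\leq\frac1\rho\leq2N^2\kappa\,\theta^{9T},
\]
on which every $(\theta,\kappa)$-run takes more than $T/5$ steps to reach $AA^Tv>\mathbf{0}$.}

\medskip
Since $p\geq M/N$, one has $T\geq(M/N)^{N/2-1}$. For $p=4$, one has $T=2^{N-2}$ and $M<\frac52N$. So no method whose iterates form such a run, with $\theta$ and $\kappa$ depending only on $M$ and $N$, is strongly polynomial.

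\subsubsection{Corridors}\label{corridors}
For $t>0$, call $x$ \emph{feasible at level $t$} if $\|x\|_\infty\leq1$ and $Ax+t\mathbf{1}\geq\mathbf{0}$. Define
\[
\sigma_m(t)=\max\{A_mx+t:\ x\text{ feasible at level }t\},\qquad W(R)=\frac1{\sigma(1/R)}.
\]
One has $\sigma_m(t)\geq t$. The function $\sigma_m(t)$ is nondecreasing, and $\sigma_m(t)/t$ is nonincreasing because $(x,t)$ can be scaled down. The same two monotonicity properties follow for $W$. The \emph{classical corridor} and the \emph{perceptron corridor} of width $K$ are
\begin{align*}
\mathcal{C}_K&=\{(x,t):\ t>0,\ \|x\|_\infty\leq1,\ Ax+t\mathbf{1}\geq\sigma(t)/K\},\\
\mathcal{P}_K&=\{v>\mathbf{0}:\ v\text{ is $K$-close to }W(|v|)\}.
\end{align*}
By monotonicity, a vector that is $\theta$-close to a point of $\mathcal{P}_K$ lies in $\mathcal{P}_{K\theta^2}$. Section \ref{location} shows that the corridors are wide neighborhoods of the two paths.

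The \emph{level} of $(x,t)$ is $t$, and the level of $v$ is $1/|v|$. By \ref{vstar}, the main path ends at level $\rho$, up to a factor $\sqrt M$. For an interval $I=[a,b]$ with $\rho\leq a<b$, let $S^{\mathrm{cl}}_K(I)$ be the least number of segments of a polygonal line in $\mathcal{C}_K$ from level $b$ to level $a$. Define $S^{\mathrm{per}}_K(I)$ in the same way with $\mathcal{P}_K$.

\paragraph{Theorem 2.}
\textit{For every $A$ with $\rho>0$, every such $I$ and every $\theta\geq4(M+N)$,
\[
S^{\mathrm{per}}_{\theta^4}(I)\leq(M+1)\,S^{\mathrm{cl}}_\theta(I)\qquad\text{and}\qquad S^{\mathrm{cl}}_{\theta^4}(I)\leq(M+1)\,S^{\mathrm{per}}_\theta(I).
\]}

\paragraph{Theorem 3.}
\textit{Fix $N$ and let $\theta\geq(4M+4N)^4$. The maximum of $S^{\mathrm{cl}}_\theta(I)$ over all $A$ with $\rho>0$ and all $I$ is $\Theta(M^{\lfloor N/2\rfloor})$. The maximum of $S^{\mathrm{per}}_\theta(I)$ is $\Omega(M^{\lceil N/2\rceil})$ and $O(M^{\lfloor N/2\rfloor+1})$, hence $\Theta(M^{(N+1)/2})$ for odd $N$. The constants depend only on $N$.}

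\medskip
The proofs come in the following order:
\begin{itemize}
\item first, the paths are located inside the corridors;
\item then, the corridors are compared, which gives theorem 2 and the upper bounds of theorem 3;
\item next, a staircase is built, which gives the lower bounds of theorem 3;
\item finally, the staircase is protected against restarts and early stopping, which gives theorem 1.
\end{itemize}

\subsection{Location of the paths}\label{location}

\subsubsection{Lemma on the optimality conditions}\label{opt}
Let $w$ be an anchor, $\nu$ a $\kappa$-round norm and $v\in\Gamma(w,\nu)$. Put $q=-\nabla F(v)=1/v-AA^Tv$. Then
\[
\|q\|_\infty\,\nu(v-w)\leq2M,\qquad v\geq\frac w{2M},\qquad\|A^Tv\|_2\leq2\sqrt M.
\]
If all rows have norm at most $2$, then moreover $H(v)\leq4M(|v|+\kappa)$, or else $w>\mathbf{0}$ and $H(v)\leq4M\,H(w)$.

\paragraph{proof}
The first part extends a computation from the appendix of \cite{chan}. Optimality gives $q^T(u-v)\leq0$ whenever $\nu(u-w)\leq\nu(v-w)$. Taking $u=w\pm\nu(v-w)e_m$ yields $q^T(v-w)\geq\|q\|_\infty\nu(v-w)$. Expanding the left side, with $x=A^Tv$, gives
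\[
\|q\|_\infty\nu(v-w)+\sum_m\frac{w_m}{v_m}+\left(\|x\|_2^2-\sqrt M\|x\|_2\right)\leq M.
\]
The bracket is at least $-M/4$, and it exceeds $M$ if $\|x\|_2>2\sqrt M$. The three bounds follow.

If $|v|\geq2|w|$, then $\nu(v-w)\geq\frac{|v|}{2\kappa}$. So $1/v_m=A_mx+q_m\leq4\sqrt M+4M\kappa/|v|$, and $H(v)\leq4M(|v|+\kappa)$. If $|v|<2|w|$, then $w>\mathbf{0}$, and $v\geq\frac w{2M}$ gives $H(v)\leq4M\,H(w)$. \qed

\subsubsection{Lemma on membership in the corridor}\label{member}
Let $v>\mathbf{0}$, $x=A^Tv$ and $K\geq1$. If $\|x\|_2\leq K$ and $Ax+\frac K{|v|}\mathbf{1}\geq1/v$, then $v\in\mathcal{P}_{1+K\sqrt N}$.

\paragraph{proof}
Let $t=1/|v|$. The point $x/K$ is feasible at level $t$, and it shows that $v_m\sigma_m(t)\geq1/K$. Conversely, every $y$ feasible at level $t$ satisfies
\[
v_m(A_my+t)\leq v^T(Ay+t\mathbf{1})=x^Ty+1\leq K\sqrt N+1.
\]
So $v_m\sigma_m(t)\leq1+K\sqrt N$. \qed

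\subsubsection{Consequences}
Lemmas \ref{opt} and \ref{member}, with $K=2M$, put the main path in $\mathcal{P}_{\theta^2}$. With $K=4M\sqrt M$, they put in $\mathcal{P}_{\theta^2}$ every $v\in\Gamma(w,\|\cdot\|_2)$ with $\|v\|_2\geq2\|w\|_2$. Thus, on every instance, a restarted path of \cite{chan} is back in the corridor of the main path once its norm has doubled.

If $(x,t)$ minimizes $G_C$ and $t>0$, then $x$ is the analytic center of the points feasible at level $t$. By \ref{center}, $(x,t)\in\mathcal{C}_{M+2N}$. The classical corridor puts no lower bound on the slacks of the box, but halving $x$ makes them at least $\frac12$ and only doubles the width.

\subsection{Comparison of the corridors}

\subsubsection{Lemma on one segment}\label{segment}
For a segment in $\mathcal{C}_K$, put $h=\sigma$ and $s=t$. For a segment in $\mathcal{P}_K$, put $h=W$ and $s=|v|$. If $s$ takes two values $a<b$ on the segment, then for all $s\in[a,b]$,
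\begin{equation}\label{three}
\max\left(h(a),\frac sbh(b)\right)\leq h(s)\leq K^2\left(h(a)+\frac sbh(b)\right).
\end{equation}

\paragraph{proof}
The left inequality is monotonicity. Let $u(s)$ be the vector $Ax+t\mathbf{1}$ in the first case and $v$ in the second. It is affine in $s$ and $K$-close to $h(s)$. The right inequality follows from
$u(s)=\frac{b-s}{b-a}u(a)+\frac{s-a}{b-a}u(b)\leq u(a)+\frac sbu(b)$. \qed

\subsubsection{Proof of theorem 2}
Call an interval of levels \emph{flat} if, for each $m$, one of $\sigma_m(t)$ and $\sigma_m(t)/t$ varies on it by a factor at most $2\theta^2$. This is equivalent to the same property for $W_m(R)$ and $W_m(R)/R$, with $R=1/t$.

Take a segment in $\mathcal{C}_\theta$ or in $\mathcal{P}_\theta$. By \eqref{three}, each $h_m$ lies between the maximum of a constant and a linear function, and $2\theta^2$ times this maximum. Cutting at the points where these two functions cross splits the levels of the segment into at most $M+1$ flat intervals. So a polygonal line with $S$ segments gives a partition of $I$ into at most $(M+1)S$ flat intervals.

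It remains to cross each flat interval with one segment, in either corridor. On such an interval, the chord of $\sigma$ is $2\theta^2$-close to $\sigma$, and the chord of $W$ is $2\theta^2$-close to $W$.

Let $x^\circ(t)$ be the average of $M$ maximizers, one for each $\sigma_m(t)$. Then $Ax^\circ(t)+t\mathbf{1}\geq\sigma(t)/M$. So the segment joining the points $(x^\circ(t),t)$ at the two ends of a flat interval lies in $\mathcal{C}_{2M\theta^2}\subset\mathcal{C}_{\theta^4}$.

Now let $t=1/R\geq\rho$. By definition of $\rho$, some row has $A_mx^\circ(t)\leq\sqrt N\rho$, and so $\sigma_m(t)\leq M(1+\sqrt N)t$. Together with $\sigma(t)\geq t\mathbf{1}$, this gives
\[
\frac R{M(1+\sqrt N)}\leq|W(R)|\leq MR.
\]
Hence $v^\circ(R)=R\,W(R)/|W(R)|$ has level $t$ and is $M(1+\sqrt N)$-close to $W(R)$. The segment joining these points at the two ends of a flat interval lies in the perceptron corridor of width $2\theta^2M(1+\sqrt N)\leq\theta^4$. \qed

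\subsubsection{Upper bounds of theorem 3}
Let $\Pi$ be the polytope of all $(x,t)$ with $t\in I=[a,b]$ and $x$ feasible at level $t$. The graph of $\sigma_m$ is the upper boundary of a planar projection of $\Pi$. So $\sigma$ is affine between consecutive levels of vertices of $\Pi$, and joining the points $(x^\circ(t),t)$ at these levels gives a line in $\mathcal{C}_M$.

A vertex with $a<t<b$ has $\|x\|_\infty=1$, since otherwise it could be scaled both up and down inside $\Pi$. It therefore lies on one of the $2N$ faces $x_n=\pm1$. Each of them has dimension at most $N$ and at most $M+2N$ facets. By \ref{ubt}, $S^{\mathrm{cl}}_M(I)=O(M^{\lfloor N/2\rfloor})$. Theorem 2, applied with width $4(M+N)$, gives the bound for the perceptron. \qed

\subsection{The staircase}

\subsubsection{Construction}
Fix $k\geq1$, $p\geq2$ and $\theta>12k$. Set
\[
T=p^k,\qquad B=\theta^9,\qquad\eta=B^{-T},\qquad d_j=p^{k-j},\qquad b_j=B^{d_j}.
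\]
The $2k-1$ variables are $g_0$ and $f_j,g_j$ for $1\leq j<k$. By convention, $f_0=f_k=g_k=0$. For $1\leq j\leq k$ and $0\leq i\leq p$, the staircase has the row
\[
\ell_{j,i}=f_{j-1}+b_j^{-i}g_{j-1}-b_j^{-\lfloor i/2\rfloor}z_{j,i},\qquad
z_{j,i}=\begin{cases}g_j&i\text{ even},\\f_j&i\text{ odd}.\end{cases}
\]
Each layer turns one sweep of the ratio $g_{j-1}/f_{j-1}$ into $p$ sweeps of $g_j/f_j$. To make this precise, take an integer $0\leq n\leq T$ and the level $t=B^{-n}$. Define
\[
\Lambda_j=\mathrm{dist}(n,2d_j\mathbb{Z}),\qquad\hat f_j=B^{-(n+\Lambda_j)/2},\qquad\hat g_j=B^{-(n-\Lambda_j)/2}.
\]
Since $\Lambda_j\leq n=\Lambda_0$, one has $\hat f_0=t$, $\hat g_0=1$ and $t\leq\hat f_j\leq\hat g_j\leq1$.

Let $V_{j,i}=\max(\hat f_{j-1},b_j^{-i}\hat g_{j-1})$. Its two terms differ by the factor $B^{|id_j-\Lambda_{j-1}|}$, and
\begin{equation}\label{V}
2\log_BV_{j,i}=-n-id_j+|id_j-\Lambda_{j-1}|.
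\end{equation}
The number $\Lambda_{j-1}$ lies in $[0,pd_j]$ and is congruent to $\pm n$ modulo $2d_j$. So the minimum of $|id_j-\Lambda_{j-1}|$ is $\Lambda_j$ over even $i$, and $d_j-\Lambda_j$ over odd $i$. Hence
\begin{equation}\label{min}
\min_{i\text{ even}}b_j^{\lfloor i/2\rfloor}V_{j,i}=\hat g_j,\qquad\min_{i\text{ odd}}b_j^{\lfloor i/2\rfloor}V_{j,i}=\hat f_j.
\end{equation}

\subsubsection{Lemma on the feasible points}\label{feasible}
Let $\hat x(n)$ be the point that gives each variable its hatted value, and let $t=B^{-n}$.
\begin{enumerate}
\item[(a)] At $\hat x(n)$, all $\ell_{j,i}+t\geq0$, and $\ell_{k,i}+t\geq V_{k,i}$.
\item[(b)] Assume that $p$ does not divide $n$. At any point with $g_0\leq1$ and all $\ell_{j,i}+t\geq0$, one has $f_{k-1}+t\leq3k\hat f_{k-1}$ and $g_{k-1}\leq3k\hat g_{k-1}$.
\item[(c)] Some point with coordinates in $(0,1]$ and $g_0=1$ has all $\ell_{j,i}\geq\frac\eta{k+1}$.
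\end{enumerate}

\paragraph{proof}
(a) At $\hat x(n)$, one has $f_{j-1}+t\geq\hat f_{j-1}$, also for $j=1$. So the positive terms of $\ell_{j,i}+t$ sum to at least $V_{j,i}$. By \eqref{min}, the subtracted term is at most $V_{j,i}$, and it is zero for $j=k$.

(b) Assume $f_{j-1}+t\leq K_{j-1}\hat f_{j-1}$ and $g_{j-1}\leq K_{j-1}\hat g_{j-1}$, which holds with $K_0=1$. For $j<k$, the integer $p$ divides $d_j$ but not $\Lambda_{j-1}$. So the two terms of $V_{j,i}$ differ by a factor at least $B$, and $\ell_{j,i}+t\geq0$ gives
\[
z_{j,i}\leq K_{j-1}\left(1+\tfrac1B\right)b_j^{\lfloor i/2\rfloor}V_{j,i}.
\]
By \eqref{min} and $t\leq\hat f_j$, one can take $K_j=(1+\frac1B)K_{j-1}+1$. Then $K_{k-1}\leq k(1+\frac1B)^k\leq3k$.

(c) Start from $\hat x(T)$ and multiply the variables of index $j$ by $1-\frac j{k+1}$. The positive terms of $\ell_{j,i}$ sum to at least $(1-\frac{j-1}{k+1})V_{j,i}$. For $j=1$ this uses $b_1^{-i}\geq\eta=\hat f_0$. The subtracted term is at most $(1-\frac j{k+1})V_{j,i}$, and $V_{j,i}\geq\eta$. \qed

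\subsubsection{Lemma on the length of a segment}\label{short}
Consider a matrix that contains all the rows $\ell_{j,i}$. Assume that each $\hat x(n)$, with any additional variables set to zero, is feasible at level $B^{-n}$. Then on a segment in $\mathcal{P}_{\theta^4}$, the norm $|v|$ takes at most three of the values $1,B,\dots,B^T$.

\paragraph{proof}
Otherwise it takes four consecutive values, and so it takes $B^{n-1},B^n,B^{n+1}$ for some $0<n<T$ not divisible by $p$. Let $i$ be the value of $\Lambda_{k-1}$ at $n$, let $m$ be the index of the row $\ell_{k,i}$, and let $c=B^{-(n+i)/2}$.

At $n\pm1$, one has $|i-\Lambda_{k-1}|=1$. By \eqref{V}, $V_{k,i}$ equals $Bc$, $c$ and $c$ at $n-1$, $n$ and $n+1$. Lemma \ref{feasible} then gives
\[
W_m(B^{n-1})\leq\frac1{Bc},\qquad W_m(B^n)\geq\frac1{6kc},\qquad W_m(B^{n+1})\leq\frac1c.
\]
Inserting these in \eqref{three} with $K=\theta^4$ yields $B\leq12k\theta^8$, which is false. \qed

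\subsubsection{Lower bounds of theorem 3}
Repeating a row or adding a zero column changes neither $\rho$ nor the functions $\sigma_m$. So it is enough to use at most $M$ rows and $N$ columns. Take $p=\lfloor\frac{M-2}k\rfloor-1$, and assume that $M$ is large enough to have $p\geq7$.

For the perceptron, let $k=\lceil N/2\rceil$ and use the staircase with the additional row $\eta g_0$. This row and \ref{feasible}(c) give $0<\rho\leq\eta$. Lemma \ref{short} gives $S^{\mathrm{per}}_\theta([\eta,1])\geq T/3=\Omega(M^k)$.

For the classical path, let $k=\lfloor N/2\rfloor$; the case $N=1$ is trivial. Make $g_k$ a variable, and add the two rows $\eta g_0$ and $g_k$. The proofs of \ref{feasible} still show that $\hat x(n)$ is feasible at level $B^{-n}$ and that (b) and (c) hold. Again $0<\rho\leq\eta$.

Let $m$ be the index of the row $g_k$. Then $\sigma_m(B^{-n})\geq\hat g_k$. If $p$ does not divide $n$, then (b) and \eqref{min} give $g_k\leq6k\hat g_k$ at every feasible point, so $\sigma_m(B^{-n})\leq7k\hat g_k$.

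Suppose that a segment in $\mathcal{C}_\theta$ meets eight of the levels $1,B^{-1},\dots,B^{-T}$. It then meets four consecutive even exponents, of which at most one is divisible by $p$. So it meets the exponents $n-1,n,n+1$ with $n$ odd and neither of $n\pm1$ divisible by $p$. With $c=B^{-(n-1)/2}$, the values of $\hat g_k$ there are $c$, $c$ and $c/B$. Then \eqref{three} gives $c\leq14k\theta^2c/B$, which is false. Hence $S^{\mathrm{cl}}_\theta([\eta,1])\geq T/7=\Omega(M^k)$. \qed

\subsection{Effect of restarts and of the stopping test}

\subsubsection{The instance of theorem 1}
Let $\bar A$ be the staircase with one more variable $\xi$ and one more row $\eta(\xi-g_0)$. This row will keep the stopping test false. At $\hat x(n)$ it equals $-\eta\geq-B^{-n}$, so lemma \ref{short} applies to $\bar A$.

Let $\varepsilon=\frac1{2\kappa}$. The matrix $A$ has two further variables $\omega,\zeta$, and its rows are
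\[
\bar A_mx+\omega\quad(1\leq m\leq M-2),\qquad-\varepsilon\omega+\zeta,\qquad-\varepsilon\omega-\zeta.
\]
The last two rows will carry nearly all the weight, so that all $\kappa$-round norms act in the same way. The size of $A$ is the one claimed. Each row has at most four nonzero entries, all in $[-1,1]$, and one of them is $\pm1$.

Take the point of \ref{feasible}(c) with $\xi=2$, $\omega=-\eta/N$ and $\zeta=0$. Its norm is at most $N$, and every row is at least $\varepsilon\eta/N$. Conversely, a unit vector of margin $\rho$ has $-\varepsilon\omega\geq\rho$ and $-\omega<\eta(\xi-g_0)\leq2\eta$. So $\varepsilon\eta/N^2\leq\rho\leq2\varepsilon\eta$, which is the claimed range.

Write $v=(\bar v,v_+,v_-)$ and $\tau(v)=v_++v_-$. The coordinates of $A^Tv$ are
\begin{equation}\label{At}
x=\bar A^T\bar v,\qquad\omega=\mathbf{1}^T\bar v-\varepsilon\tau(v),\qquad\zeta=v_+-v_-.
\end{equation}

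\subsubsection{Lemma on the stopping test}\label{stop}
If $H(v)\leq\kappa B^T$, then $AA^Tv>\mathbf{0}$ fails, and normalizing $v$ multiplies its height by at most $\theta$.

\paragraph{proof}
Let $\alpha=\min_mv_m$, and let $g_0,\xi,\omega$ denote coordinates of $A^Tv$. The assumption gives $\varepsilon\eta\tau(v)\leq\alpha/2$, so $\eta|\bar v|\leq\eta\omega+\alpha/2$ by \eqref{At}. The column of $g_0$ has an entry $1$, and its only negative entry is $-\eta$. The only nonzero entry in the column of $\xi$ is $\eta$. Thus
\[
g_0\geq\alpha-\eta|\bar v|\geq\frac\alpha2-\eta\omega,\qquad\xi\leq\eta|\bar v|\leq\frac\alpha2+\eta\omega.
\]
If the last two rows are positive at $A^Tv$, then $\omega<0$. In that case $\xi<g_0$, and the row $\eta(\xi-g_0)+\omega$ is negative.

Moreover, $g_0+\eta\omega\geq\alpha/2$ implies $\|A^Tv\|_2\geq\alpha/3$. So the normalized vector has $\ell_1$ norm at most $3\sqrt M|v|/\alpha\leq\theta H(v)$, while the ratio $|v|/\alpha$ is unchanged. \qed

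\subsubsection{Lemma on the return to the staircase}\label{return}
Let $n\geq0$, let $w$ be an anchor with $|w|\leq\kappa B^n$, and let $\nu$ be $\kappa$-round. If $v\in\Gamma(w,\nu)$ and $|\bar v|\geq\theta^2B^n$, then $\bar v$ lies in the corridor $\mathcal{P}_{\theta^2}$ of $\bar A$.

\paragraph{proof}
By \ref{opt}, $\|A^T(v-w)\|_2\leq3\sqrt M$. Let $e=(\mathbf{0},\frac12,\frac12)$ and $\Delta=\tau(v)-\tau(w)$. The last two coordinates in \eqref{At} give
\[
\varepsilon\Delta\geq|\bar v|-|\bar w|-3\sqrt M,\qquad|v-w-\Delta e|\leq|\bar v|+|\bar w|+3\sqrt M.
\]
Since $\nu(e)\geq1/\kappa=2\varepsilon$, the triangle inequality yields
\[
\nu(v-w)\geq2\varepsilon\Delta-|v-w-\Delta e|\geq|\bar v|-3|\bar w|-9\sqrt M.
\]
By \eqref{At} again, $|\bar w|\leq\varepsilon|w|+\sqrt M\leq B^n/2+\sqrt M$. As $\theta^2\geq3+24\sqrt M$, it follows that $\nu(v-w)\geq|\bar v|/2$. So \ref{opt} gives $\|q\|_\infty\leq4M/|\bar v|$, a bound in which $\kappa$ does not appear.

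The first $M-2$ coordinates of the definition of $q$ read $1/\bar v=\bar Ax+\omega\mathbf{1}+\bar q$. Their scalar product with $\bar v$ gives
\[
\omega|\bar v|=M-2-\|x\|_2^2-\bar q^T\bar v\leq5M.
\]
Therefore $\bar Ax+\frac{9M}{|\bar v|}\mathbf{1}\geq1/\bar v$, and also $\|x\|_2\leq2\sqrt M$. Lemma \ref{member} applies to $\bar A$ with $K=9M$, and $1+9M\sqrt N\leq\theta^2$. \qed

\subsubsection{Proof of theorem 1}
Assume $H^*\leq\kappa B^n$ for an integer $0\leq n\leq T-5$. The next point $v'$ then has height at most $\kappa B^{n+5}$, as follows. For a jump this is immediate, and for a normalization it is lemma \ref{stop}.

Consider a path step $[v,v']$ along $\Gamma(w,\nu)$. Its anchor satisfies $|w|\leq\kappa B^n$. Let $u,u'\in\Gamma(w,\nu)$ be $\theta$-close to $v,v'$. By \ref{opt} and \eqref{At}, every $y\in\Gamma(w,\nu)$ satisfies
\begin{equation}\label{clock}
\big|\,|\bar y|-\varepsilon\tau(y)\,\big|\leq2\sqrt M.
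\end{equation}
Since $\tau(u)\leq\theta\kappa B^n$, this gives $|\bar u|\leq\theta B^n$, and so $|\bar v|\leq\theta^2B^n<B^{n+1}$.

By \ref{return} and \ref{corridors}, every point $y$ of the segment with $|\bar y|\geq B^{n+1}$ has $\bar y$ in the corridor $\mathcal{P}_{\theta^4}$ of $\bar A$. If $|\bar v'|\geq B^{n+4}$, these vectors $\bar y$ form a segment on which the norm takes the four values $B^{n+1},\dots,B^{n+4}$. This contradicts \ref{short}.

So $|\bar u'|\leq\theta B^{n+4}$, and \eqref{clock} gives
\[
|u'|\leq\theta B^{n+4}+2\kappa\left(\theta B^{n+4}+2\sqrt M\right)\leq4\kappa\theta B^{n+4}.
\]
In both cases of the last part of \ref{opt}, $H(u')\leq20M\kappa\theta B^{n+4}$. Hence $H(v')\leq\theta^2H(u')\leq\kappa B^{n+5}$.

A run starts with $H^*=\kappa$. After $s\leq T/5$ steps, all its heights are therefore at most $\kappa B^{5s}\leq\kappa B^T$. By \ref{stop}, none of its points passes the stopping test. \qed

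\subsection{Sharpness and limits}

\subsubsection{Number of steps}
When the rows have norm at most $2$, \ref{vstar} gives $H(v^*)\leq2M/\rho$. On the instance of theorem 1, this is at most $\kappa\theta^{9T+3}$, so $9T+3$ jumps reach a solution. The theorem is therefore tight on its instance up to an absolute constant: path steps and restarts save only a constant factor over jumps. For $\kappa=\theta$, the number of steps is $\Theta(\log(1/\rho)/\log\theta)$.

\subsubsection{Distortion of the norm}
Some bound on $\kappa$ is necessary. Let $\nu(u)=(\min_mv^*_m)\,|u/v^*|$. Since $-\nabla F(sv^*)=(\frac1s-s)/v^*$, the path $\Gamma(\mathbf{0},\nu)$ is the segment from $\mathbf{0}$ to $v^*$, and all its positive points are solutions. When the rows have norm at most $2$, this norm is $\frac{2M}\rho$-round. On the other side, letting $\kappa\to\infty$ in theorem 1, with $k,p,\theta$ fixed, gives $\kappa=\rho^{-1+o(1)}$.

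\subsubsection{What is not proved}
Theorems 2 and 3 count the segments needed to follow a path. They do not give an algorithm that finds these segments, and on a particular instance the stopping test may succeed earlier. For the perceptron in even dimension, theorem 3 leaves a gap of a factor $M$.

Theorem 1 does not cover line searches that leave all the allowed neighborhoods while raising the height above $\theta H^*$. Nor does it cover norms whose distortion grows beyond $\kappa$ during the run. Finally, all the bounds here concern wide neighborhoods, and they say nothing about the factor $\sqrt M$ in the bound of \cite{chan}.

\end{document}
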